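# The Limits of Sparse Network Inference from Co-Occurrences

Claude

*Autonomous unpublished manuscript*

## Abstract

A co-occurrence lists the vertices on a path through a network without giving their order. Rabbat, Figueiredo and Nowak reconstruct a network by fitting a Markov chain to such observations and giving each one its most likely order. This paper determines how close any efficient method can come, in the worst case, to the sparsest network that explains the data. For $n$ vertices and every fixed $\epsilon>0$, it is NP-hard to distinguish data explained by $2n$ edges from data that require $n^{3/2-\epsilon}$ edges. This holds for polynomially many observations of length at most $n^\epsilon$, whether or not path endpoints are known. For unknown endpoints and polynomially many observations of any length, we give a randomized algorithm that comes within a factor $\sqrt n\,\mathrm{polylog}\,n$ of the sparsest network, so the exponent $1/2$ is exact. Its analysis extends Fleischner's theorem on squares of graphs. We also construct data on which exact maximum likelihood reconstruction loses a factor $n^{1-\epsilon}$.

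## 1. Sparse Networks and Co-Occurrence Observations

Measurements of communication and biological networks often reveal which components handled a signal but not the order in which they did so. Every ordering of the observations produces a network consistent with the data, so an inference method must express a preference. A natural preference is for few edges.

Sparsity is a recurring concern in the work of Rabbat, Figueiredo and Nowak [1]. They object that the cGraph method [2], which joins all co-occurring pairs, returns networks that are too dense. Their own method, NICO, estimates a Markov chain by maximum likelihood and uses it to order the observations. On Internet data with 1105 vertices and 1317 edges it returns a median of 1329 edges. We ask what can be guaranteed for this method, and for any efficient replacement of it.

The undirected version of the sparsest network problem is known as the minimum *path-based support* problem. Brandes et al. [3] proved it NP-hard. The dichotomy of Cohen et al. [4] shows that it remains so for every fixed observation length of at least three. More is known if each observation need only induce a *connected* subgraph. That problem has a logarithmic approximation and a logarithmic lower bound [5, 6], and a constant-factor approximation for observations of bounded size [7]. For paths, we know of no earlier polynomial lower bound, and of no general guarantee better than the trivial factor $O(n)$.

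We prove three worst-case results for polynomially many observations.

1. No polynomial-time method achieves a factor $n^{1/2-\epsilon}$ unless P = NP.
2. With unknown endpoints, a randomized method achieves a factor $\sqrt n\,\mathrm{polylog}\,n$.
3. The NICO reconstruction at a global maximum of the likelihood can lose a factor $n^{1-\epsilon}$, even when all observations have bounded length.

The directed and undirected optima differ by a factor of at most two, so the first two results also apply to path-based supports.

The algorithm uses the square of a graph, in which vertices at distance at most two are joined. Fleischner [8] proved that the square of a 2-connected graph is Hamiltonian, and Parker and Rardin [9] applied this to the bottleneck travelling salesman problem. Refinements with prescribed vertices or block structure appear in [10, 11]. We need a quantitative version for graphs with many cut vertices. Our proof borrows the choice of ears from Říha [12] and the use of degree parities and Euler tours from Georgakopoulos [13].

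Section 2 fixes notation. Section 3 presents the lower bound, Section 4 the matching algorithm, and Section 5 the maximum likelihood example. Section 6 discusses what remains open. The proofs are in the appendices.

## 2. Problem Formulation

Let $S$ be a set of $n\ge2$ vertices. The data are distinct sets $Y_1,\dots,Y_T\subseteq S$, each of size at most $N$. As in [1], a directed graph on $S$ is *feasible* if each $Y_m$ is the vertex set of a directed path. With *known endpoints*, the first and last vertices of each path are prescribed. Let $\mathrm{OPT}$ be the least number of edges in a feasible graph.

A *reconstruction* assigns an order to each observation. Its edges are the distinct ordered pairs that are consecutive in at least one of these orders.

For a transition matrix $\mathbf A$ and an initial distribution $\boldsymbol\pi$, an ordered path $\mathbf z$ has probability
$$P[\mathbf z\mid\mathbf A,\boldsymbol\pi]=\pi_{z_1}\prod_{t\ge2}A_{z_{t-1},z_t}.$$
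Up to an additive constant, the log-likelihood of [1] is
$$\sum_{m=1}^T\log\sum_{\mathbf z\text{ an order of }Y_m}P[\mathbf z\mid\mathbf A,\boldsymbol\pi].\tag{1}$$
A *maximum likelihood reconstruction* takes a global maximizer of (1) and gives each observation a most probable order under it. With known endpoints, only orders respecting them are considered.

For weights $x$ on unordered pairs, $x(v)$ denotes the total weight of pairs containing $v$, and $x[Z]$ the total weight of pairs inside the set $Z$. The square of an undirected graph $G$ is $G^2$.

## 3. A Lower Bound for Efficient Reconstruction

A reconstruction is sparse when many observations share each edge. We build data in which a pair of vertices either is shared by many observations or belongs to only one. Each observation is a copy of a single configuration of points and lines in a finite projective plane. Ordering it with shared pairs alone amounts to finding a Hamiltonian path in the incidence graph. If there is no such path, every observation needs an edge of its own.

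**Theorem 1.** *Fix $\epsilon\in(0,1/2)$. It is NP-hard to distinguish*
$$\mathrm{OPT}\le 2n\qquad\text{from}\qquad \mathrm{OPT}\ge n^{3/2-\epsilon},$$
*even when $N\le n^\epsilon$ and $T\le n^{3/2}$. This holds with either known or unknown endpoints.*

The proof is in Appendix A. It follows that no polynomial-time algorithm achieves a factor $n^{1/2-\epsilon}$ unless P = NP, and no randomized one does unless $\mathrm{NP}\subseteq\mathrm{BPP}$. This covers every efficient change to the sampler, prior, initialization or generative model of NICO.

The observation length must grow for such a bound to hold. When $N$ is constant, one can repeatedly find an observation that has no path and insert all edges within it. Each insertion adds a new edge of a fixed optimal graph, so the result has at most $N^2\,\mathrm{OPT}$ edges.

## 4. An Algorithm That Attains the Exponent

### 4.1 A linear relaxation

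We use one Held–Karp relaxation [14] per observation, coupled through shared variables $y_e$ on the unordered pairs of $S$. For each pair $e\subseteq Y_m$ there is also a variable $x^m_e$. Minimize $\sum_e y_e$ over $y\ge0$, subject to the following constraints for every $m$:
$$0\le x^m_e\le y_e,\qquad x^m(v)\le2,\qquad x^m[Y_m]=|Y_m|-1,$$
$$x^m[Z]\le|Z|-1\quad(\emptyset\ne Z\subseteq Y_m).\tag{2}$$
These are spanning tree constraints with degree bounds, so the program can be solved in polynomial time [15]. Its value $\Phi$ is at most $\mathrm{OPT}$.

### 4.2 Sampling scheme

Let $\lambda=O(\log^3n)$ be as in Appendix B.2, and put
$$J=\lceil\log_2(4T)\rceil,\qquad D=\frac1\lambda\sqrt{n/J}.$$

**Step 1.** Solve (2). Call $v$ a *hub* if $y(v)\ge D$, and let $U$ be the set of hubs.

**Step 2.** Independently for $j=1,\dots,J$, run a Poisson clock of rate $y_e$ for time $\lambda$ on each pair $e$ of non-hubs. Let $G_j$ consist of the pairs whose clocks ring.

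**Step 3.** For each $m$, use the procedure of Appendix B to seek a partition of $Y_m\setminus U$ into at most $|Y_m\cap U|+1$ paths of some $G_j^2$. Concatenate these paths, placing a hub of $Y_m$ between consecutive paths and any remaining hubs at the end.

### 4.3 Performance guarantee

There are few hubs, so we can afford every edge that touches one. The other vertices have small expected degree, so we can afford the squares $G_j^2$.

The difficulty is that Step 3 cannot tolerate even one extra path, while sampling preserves the constraints (2) only approximately. Our extension of Fleischner's theorem shows that squaring saves enough paths to absorb this error.

**Theorem 2.** *For unknown endpoints, there is a randomized algorithm with expected polynomial running time that always returns a reconstruction with*
$$O\big(\sqrt{n\log(2T)}\,\log^3n\big)\cdot\mathrm{OPT}$$
*edges. There is no restriction on the observation lengths.*

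The proof is in Appendix B. When $T$ is polynomial in $n$, as in Theorem 1, the factor is $O(\sqrt n\log^{3.5}n)$.

## 5. Maximum Likelihood Reconstructions Can Be Dense

The log-probability of an order is a *sum* over its steps. The number of edges can instead be governed by the *worst* step, the one shared by the fewest observations. Likelihood may therefore accept one rarely shared step in return for small gains on many others.

**Theorem 3.** *Fix $\epsilon\in(0,1)$. There are a constant $N$ and data sets with $n\to\infty$, $T\le n^{13}$ and all observations of length $N$, such that $\mathrm{OPT}=O(n^{1+\epsilon})$ but every maximum likelihood reconstruction has at least $n^2/(2N^2)$ edges. This holds with either known or unknown endpoints.*

The proof is in Appendix C. On these data, maximum likelihood is within a constant factor of joining every pair of vertices. The loss comes from the criterion, so it persists with exact E-steps and restarts that find the global optimum.

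## 6. Discussion and Open Problems

With unknown endpoints and polynomially many observations, the worst-case factor can be improved from $n^{1-o(1)}$ for maximum likelihood to $n^{1/2+o(1)}$. The exponent cannot be lowered further unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Requiring paths is thus polynomially harder to approximate than requiring connectivity.

These results concern arbitrary data. We do not claim that the examples are samples of a first-order Markov chain, and Theorem 3 does not address local maxima or estimates with sparsity priors. We leave open whether Theorem 2 extends to known endpoints, and whether its logarithmic factors can be removed.

## Appendix A. Proof of Theorem 1

We first represent a hard Hamiltonian path instance by subspaces of $\mathbb F_q^3$, and then turn the subspaces into observations.

The hexagonal lattice has vertices $p_{ij}$ and $l_{ij}$ for $(i,j)\in\mathbb Z^2$, with $l_{ij}$ adjacent to $p_{ij}$, $p_{i+1,j}$ and $p_{i,j+1}$. Deciding whether a finite induced subgraph $H$ of this lattice has a Hamiltonian cycle is NP-complete [16].

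We may assume that $H$ is connected, has minimum degree at least two, and has $h$ vertices of each kind. After translation, all indices lie in $[0,2h]$.

Consider $p_{ij}\in H$ with $i+j$ maximal. Then $l_{ij}\notin H$, since it would have degree one. So $p_{ij}$ has degree two, $H$ has fewer than $3h$ edges, and some $l$-vertex has degree two. Replace that vertex by two pendant $l$-vertices, one at each of its neighbours.

The resulting graph $H'$ has $N=2h+1$ vertices. It has a Hamiltonian path exactly when $H$ has a Hamiltonian cycle, and any such path joins the two pendant vertices.

**Proposition 1.** *There is a constant $C$ such that, for every prime $q\ge Ch^3$, one can compute in time polynomial in $q$ subspaces $W_v\subset\mathbb F_q^3$, $v\in H'$, with these properties:*

- *the $p$-vertices receive subspaces of dimension one;*
- *the $l$-vertices receive distinct subspaces of dimension two;*
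- *$W_p\subset W_l$ if and only if $p$ and $l$ are adjacent in $H'$.*

*Proof.* We use the rational functions $f_{ij}(z)=z^i(1+z)^j$, whose three-term relation is that of Ledrappier's system [17]. The function $f_{ij}$ is affine exactly when $(i,j)$ is $(0,0)$, $(1,0)$ or $(0,1)$.

For every other pair with $|i|,|j|\le2h+1$, subtract from $f_{ij}$ the affine function that agrees with it at $1$ and $2$. The difference is a nonzero rational function with $O(h)$ roots. There are $O(h^2)$ pairs, so some $c\in\mathbb F_q\setminus\{-1,0,1,2\}$ avoids all these roots. Set
$$u_{ij}=\big(f_{ij}(1),f_{ij}(2),f_{ij}(c)\big),\qquad W_{p_{ij}}=\langle u_{ij}\rangle,\qquad W_{l_{ij}}=\langle u_{ij},u_{i+1,j}\rangle.$$

Divide coordinatewise by $u_{ij}$. This shows that $u_{i'j'}\in W_{l_{ij}}$ exactly when $f_{i'-i,j'-j}$ agrees with an affine function on $\{1,2,c\}$. For $i,j\in[0,2h]$ and $i',j'\in[0,2h+1]$, that happens exactly when $p_{i'j'}$ and $l_{ij}$ are adjacent in the lattice.

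Distinct $l$-vertices have different lattice neighbourhoods, so their planes are distinct. No two $p$-vertices share two neighbours, so the subspaces $W_p$, $p\in H$, are also distinct.

It remains to treat a pendant vertex attached to $p$. Of the $q+1$ planes containing $W_p$, at most $h-1$ contain another $W_{p'}$ and at most $h$ are already in use. Choose any other. ∎

Take a prime $q$ of size polynomial in $h$ with $q\ge\max\{Ch^3,N^{1/\epsilon}\}$. Let $S$ consist of the pairs $(v,\varphi)$, where $v\in H'$ and $\varphi$ is a linear functional on $W_v$. For each linear functional $r$ on $\mathbb F_q^3$, form the observation
$$Y_r=\{(v,r|_{W_v}):v\in H'\}.$$
Then $n=(h+1)q^2+hq$ and $T=q^3\le n^{3/2}$. Also $N^2\le q^{2\epsilon}\le n^\epsilon$.

Suppose $H'$ has a Hamiltonian path, and order every observation along it. For adjacent $p$ and $l$, the restriction $r|_{W_l}$ determines $r|_{W_p}$. Each of the $2h$ steps therefore contributes $q^2$ edges, and $\mathrm{OPT}\le2hq^2\le2n$.

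Suppose $H'$ has no Hamiltonian path, and consider any order of $Y_r$. There is one more $l$-vertex than there are $p$-vertices. So either two $l$-vertices are consecutive, or the order alternates and some consecutive $p,l$ are nonadjacent. In both cases some consecutive $v,w$ satisfy $W_v+W_w=\mathbb F_q^3$. The corresponding edge determines $r$, so it lies in no other observation. Hence
$$\mathrm{OPT}\ge q^3\ge(n/N)^{3/2}\ge n^{3/2-\epsilon}.$$

For known endpoints, prescribe the two pendant vertices. Both bounds are unchanged. ∎

## Appendix B. Proof of Theorem 2

We prove a bound on path partitions of squares, apply it to a single sampled observation, and then count edges.

### B.1 Paths in the square of a graph

A subtree $R$ of a connected graph $K$ *anchors* $K$ if, for every vertex $c$, every component of $K-c$ contains a vertex of $R$. A *branch vertex* of $R$ has degree at least three in $R$.

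**Proposition 2.** *Suppose $R$ anchors $K$ and has $t\ge2$ leaves and $b$ branch vertices. Then the vertices of $K$ can be partitioned, in polynomial time, into at most $t/2-b/6$ paths of $K^2$.*

*Proof.* We assign to each vertex $v$ a *wire*: an edge or loop whose ends lie in the closed neighbourhood of $v$. The wires form a multigraph on $V(K)$, whose vertices we call *stations*.

If the wires of $v$ and $w$ share a station, then $v$ and $w$ are adjacent in $K^2$. A partition of the wires into trails therefore gives a partition of $V(K)$ into equally many paths of $K^2$. By Euler's theorem, a component with at least one wire and $o$ stations of odd degree splits into $\max\{1,o/2\}$ trails.

**Switches.** Let $z\in X\subseteq V(K)$, and let $u\notin X$ be a neighbour of $z$. A *switch on $X$ from $z$ to $u$* is a pair of wirings of the vertices of $X$, called *off* and *on*, such that:

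- the off wiring uses only stations in $X$ and connects all of them;
- the on wiring uses only stations in $X\cup\{u\}$ and connects all of them;
- their degree parities differ exactly at $z$ and $u$.

For $X=\{z\}$, a loop at $z$ and the wire $zu$ form a switch.

Let $u'\notin X$ be a neighbour of $u$. To *extend* a switch, set it on and wire $u$ according to one row of this table.

| | off | on |
|---|---|---|
| Keep the parity of $z$ | loop at $u$ | $uu'$ |
| Change the parity of $z$ | $zu$ | $zu'$ |

Either row gives a switch on $X\cup\{u\}$ from $u$ to $u'$. Thus extension lets us choose the parity of $z$. This has the following consequence.

$(*)$ *Let $v_0v_1\cdots v_s$ be a path, and prescribe parities at $v_1,\dots,v_s$ with odd sum. Then $v_1,\dots,v_s$ can be wired within the path so as to realize these parities and connect all its stations.*

To see this, start with the switch on $\{v_s\}$ and extend towards $v_0$, fixing the parities of $v_s,\dots,v_2$. Set the final switch on. Then $v_0$ has odd degree, so the degree sum forces the correct parity at $v_1$.

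**Choosing ears.** Let $V(R)\subseteq B\subsetneq V(K)$. An *ear* is a path with distinct ends in $B$ and nonempty interior outside $B$. We find an ear $Q$ with an interior vertex whose neighbours all lie in $B\cup Q$.

By anchoring, every component left after deleting a superset of $V(R)$ has at least two neighbours in the deleted set. In particular, some ear $Q$ exists. If $B\cup Q=V(K)$, we are done. Otherwise take a component $C$ of $K-(B\cup Q)$ and form a new ear $Q'$ as follows.

- If $C$ has no neighbour in the interior of $Q$, take an ear through $C$.
- If it has exactly one such neighbour $u$, it also has a neighbour $a\in B$. Follow $Q$ to $u$ from an end other than $a$, and continue through $C$ to $a$.
- If it has at least two, take two that are consecutive along $Q$. Replace the segment between them by a path through $C$.

In each case $Q'$ meets $C$, and $B\cup Q'$ contains every neighbour of $C$ outside $C$. If $C\subseteq Q'$, any vertex of $C$ has the required property. Otherwise $K-(B\cup Q')$ has a component strictly inside $C$, and we repeat with that component.

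Starting from $B=V(R)$, add such ears until $K$ is exhausted. Each ear then has a distinguished interior vertex that is not an end of any later ear.

**Wiring the ears.** Process the ears in reverse order, wiring the interior of each ear with stations on that ear. When we reach $Q$, no wire touches its distinguished station $g$. Count the interior stations of $Q$ that currently have odd degree.

If this count is odd, apply $(*)$ to the whole interior, viewed as a path hanging from one end of $Q$. Prescribe the parities that make all interior stations even.

If the count is even, the two sides of $g$ in the interior have counts of equal parity. If both are odd, wire $g$ by a loop at one of its neighbours on $Q$. If both are even, wire $g$ between its two neighbours on $Q$. Each nonempty side now has an odd count, and we apply $(*)$ to it, hanging from its own end of $Q$. Station $g$ remains unused.

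After all ears are processed, every station outside $R$ has even degree, and every wire is connected to a station of $R$.

**Wiring the tree.** From now on, parities include the ear wires. Root $R$ at a leaf $\rho$. Working upwards, we build for each $v\ne\rho$ a switch on a set $X_v$ from $v$ to its parent. The parities in $X_v\setminus\{v\}$ are final. Call $v$ *marked* if that set contains an odd station.

At a leaf, take $X_v=\{v\}$. At a vertex $u\ne\rho$ with $d\ge1$ children, choose a child $z$, unmarked if possible. Extend its switch so that $z$ becomes even. Treat each other child $z'$ as follows.

- If $z'$ is marked and would be odd with its switch on, set the switch off. Then $z'$ is even. Set $X_{z'}$ aside as a finished *piece*, which is connected and contains an odd station.
- Otherwise, set its switch on and include $X_{z'}$ in $X_u$.

At the root, set the switch of its child $z_0$ on. Wire $\rho$ by a loop at $\rho$ or by $z_0\rho$, so that $z_0$ is even. The last piece is $X_{z_0}\cup\{\rho\}$.

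**Counting trails.** Apart from $\rho$, odd stations arise only at unmarked, unchosen children of branch vertices. Suppose a branch vertex $u$ has $d$ children, of which $j$ are marked, and creates $o_u$ odd stations. Put $\sigma_u=d-1-o_u$. Since $o_u\le\max\{0,d-j-1\}$,
$$\sigma_u\ge\min\{j,d-1\}\ge j/2.$$
If $u$ is unmarked, then $o_u=0$ and so $\sigma_u\ge1$.

Let $\sigma=\sum_u\sigma_u$. The numbers $d-1$ sum to $t-2$, so there are $t-2-\sigma$ odd stations other than $\rho$.

At most $\sigma$ branch vertices are unmarked. The mark of any other branch vertex passes upwards until it reaches $z_0$ or a child of the next branch vertex. Distinct branch vertices reach distinct vertices in this way, and branch vertices have at most $2\sigma$ marked children in total.

Every component with a wire contains a piece. There are two cases.

- If $z_0$ is marked, then $b\le3\sigma+1$ and every piece contains an odd station. At most $(t-1-\sigma)/2$ trails are needed.
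- If $z_0$ is unmarked, then $b\le3\sigma$. Either $\rho$ is odd and every piece contains an odd station, or $\rho$ is even and only the last piece lacks one. At most $(t-\sigma)/2$ trails are needed.

Both bounds are at most $t/2-b/6$. ∎

### B.2 Sampling one observation

Set
$$\Lambda=1+\ln n,\qquad \Delta=64\Lambda,\qquad \eta=\frac1{24\Delta},$$
$$s_0=8\Lambda,\qquad s_1=s_0+\frac{8\Lambda}{\eta},\qquad \lambda=s_1+\frac{8s_1+\Lambda+2}{\eta}.$$
Thus $\lambda=O(\log^3n)$.

**Proposition 3.** *Let $1\le|V|\le n$ and let $k\ge1$ be an integer. Suppose that weights $x\ge0$ on the pairs of $V$ satisfy*
$$x(v)\le2,\qquad x[Z]\le|Z|-1\quad(\emptyset\ne Z\subseteq V),\qquad x[V]\ge|V|-k.$$
*Run independent Poisson clocks of rates $x_e$, and let $G$ consist of the pairs that ring by time $\lambda$. With probability at least $1/2$, a polynomial-time procedure partitions $V$ into at most $k$ paths of $G^2$.*

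*Proof.* **Growing a forest.** Start with the empty forest $F$, and add a pair whenever its clock rings and it joins two components. Let $c$ be the current number of components and $M$ the weight of pairs between components. The next merger occurs at rate $M$, and the hypotheses give $M\ge c-k$.

The first phase runs until $c\le k$. Its expected duration is at most $\sum_{i\le n}1/i\le\Lambda$. The second phase continues until
$$M\le\eta(k-c+1),\tag{3}$$
which holds at the latest when $c=1$. Its expected duration is at most $\Lambda/\eta$. We then freeze $F$.

By Markov's inequality, with probability at least $3/4$ the two phases end by times $s_0$ and $s_1$, respectively.

The number of rings at a vertex up to time $s$ is Poisson with mean at most $2s$. It exceeds $8s$ with probability at most $e^{2s(e-1)-8s}\le e^{-4s}$. Excluding a further event of probability at most $2ne^{-32\Lambda}<1/100$, the first-phase forest has maximum degree at most $\Delta$, and $F$ has maximum degree at most $8s_1$.

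Let $K$ be a component of $F$, let $v\in K$, and let $I$ be a union of components of $F[K]-v$. The *leak* of $(I,v)$ is the weight between $I$ and $K\setminus(I\cup\{v\})$. There are at most $n2^{8s_1}$ choices of $(I,v)$, all determined by time $s_1$. Hence, except with probability
$$n2^{8s_1}e^{-\eta(\lambda-s_1)}\le e^{-3},$$
every leak of weight at least $\eta$ contains a pair that rings during $(s_1,\lambda]$. All these events hold together with probability greater than $1/2$. Assume that they do.

**Choosing anchors.** For each component $K$ of $F$ with at least two vertices, we choose a subtree of $F$ that anchors $G[K]$. If $G[K]$ has no cut vertex, any edge of $F[K]$ will do. Otherwise, select a non-cut vertex in each end block of $G[K]$, and take the minimal subtree of $F$ containing these vertices. This anchors $G[K]$, because each component left by deleting a cut vertex contains a selected vertex.

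Let the subtree have $t_K$ leaves and $b_K$ branch vertices. For a singleton put $t_K=2$ and $b_K=0$. Write
$$d=k-c\ge0,\qquad \xi=\sum_K(t_K-2),\qquad b=\sum_Kb_K.$$
Proposition 2 partitions $V$ into at most
$$c+\xi/2-b/6\tag{4}$$
paths of $G^2$.

**There are few leaves.** Define the *slack* of $u\in K$ as $2$ minus the weight between $u$ and the rest of $K$. Slacks are nonnegative, and their sum over $K$ is $m_K=2|K|-2x[K]\ge2$.

Consider an end block $I\cup\{v\}$ with cut vertex $v\notin I$. The set $I$ is a component of $G[K]-v$, and so a union of components of $F[K]-v$. No pair in its leak has rung, so the leak is less than $\eta$. The total slack in $I$ is therefore at least
$$2|I|-x[I]-x[I\cup\{v\}]-\eta\ge1-\eta.$$

These sets $I$ are disjoint. If $t_K\ge3$, there are at least $t_K$ of them, so $m_K\ge(1-\eta)t_K$. Since then $t_K\le3(t_K-2)$, we obtain
$$m_K-2\ge(1-3\eta)(t_K-2).$$
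This also holds when $t_K=2$. Summing over $K$ and using (3),
$$(1-3\eta)\xi\le2|V|-2(x[V]-M)-2c\le2d+2M\le2(1+\eta)(d+1).\tag{5}$$

**Many leaves force many branch vertices.** The second-phase edges form a forest $F'$ with at most $d$ edges. Rooting its trees and counting children gives
$$\sum_v\max\{0,\deg_{F'}(v)-1\}\le d.$$
Now $\xi$ is the sum, over all branch vertices, of the degree in the anchoring subtree minus two. Each vertex has at most $\Delta$ first-phase edges, so
$$\xi\le\Delta b+d.\tag{6}$$

Suppose we obtain at least $k+1$ paths. Then (4) gives $\xi/2-b/6\ge d+1$. In particular $\xi>2d$, so $b\ge\xi/(2\Delta)$ by (6). It follows that
$$2(d+1)\le\xi-b/3\le(1-4\eta)\xi.$$
Substituting in (5) and dividing by $\xi>0$ gives $1-3\eta\le(1+\eta)(1-4\eta)$, which is false. ∎

### B.3 Counting edges

Fix $m$, and put $V=Y_m\setminus U$ and $k=|Y_m\cap U|+1$. If $V$ is empty, Step 3 is trivial. Otherwise, deleting the hubs removes weight at most $2(k-1)$, so
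$$x^m[V]\ge|Y_m|-1-2(k-1)=|V|-k.$$
Thus $x^m$ restricted to $V$ satisfies the hypotheses of Proposition 3.

In trial $j$, keep each ring of a pair $e\subseteq V$ independently with probability $x^m_e/y_e$. This gives clocks of rates $x^m_e$ whose graph is contained in $G_j$. All $J$ trials fail with probability at most $2^{-J}\le1/(4T)$. So Step 3 succeeds for every observation with probability at least $3/4$.

Every edge of the reconstruction touches a hub or belongs to some $G_j^2$. There are at most $2\Phi/D$ hubs. The expected number of ordered adjacent pairs in $G_j^2$ is at most
$$2\lambda\Phi+\lambda^2\sum_{v\notin U}y(v)^2\le2\lambda\Phi+2\lambda^2D\Phi.$$
The expected number of available directed edges is therefore at most
$$\frac{4n\Phi}{D}+2J\lambda\Phi+2J\lambda^2D\Phi=\big(6\sqrt{nJ}+2J\big)\lambda\Phi.\tag{7}$$
The observations are distinct, so $J\le n+2$, and (7) is $O(\lambda\sqrt{nJ})\cdot\mathrm{OPT}$.

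With probability at least $1/2$, Step 3 succeeds and the reconstruction has at most four times (7) edges. Both conditions can be checked, so we repeat until they hold. Simulating the clocks with polynomially many bits changes the success probability negligibly. ∎

## Appendix C. Proof of Theorem 3

We construct the data, show that every shortest order in a certain metric contains a long step, and then show that likelihood selects shortest orders.

**The data.** Fix an integer $w\ge2/\epsilon$ and put $L=4w$. Take a centre at depth $0$ and three legs, each with vertices at depths $1,\dots,L$. These $N=3L+1$ vertices are the *types*. Attach a stem of $w-1$ further vertices above the centre, and let $\Omega$ be the set of all $13w$ vertices.

For a type $v$, let $\Omega_v$ consist of $v$ and its $w-1$ nearest ancestors. Put $d(u,v)=|\Omega_v\setminus\Omega_u|$. For types at depths $i$ and $j$,
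$$d(u,v)=\begin{cases}\min\{w,|i-j|\}&\text{on the same leg},\\ \min\{w,\max(i,j)\}&\text{otherwise.}\end{cases}$$

For a large integer $q$, let $S$ consist of the pairs $(v,\varphi)$ with $v$ a type and $\varphi\in[q]^{\Omega_v}$. For $r\in[q]^\Omega$, write $v(r)=(v,r|_{\Omega_v})$, and let $Y_r$ be the set of all $v(r)$. Then $n=Nq^w$ and $T=q^{13w}\le n^{13}$. For uniform $r$, the pair $(u(r),v(r))$ is uniform on $q^{w+d(u,v)}$ values.

Consider the following order of the types. Go inwards along the first leg to the centre. Visit the second leg at depths $2,4,\dots,L,L-1,L-3,\dots,1$. Then go outwards along the third leg. Every step has $d\le2$, so
$$\mathrm{OPT}\le Nq^{w+2}=O(n^{1+\epsilon}).$$

**Shortest orders.** Let $\ell(\tau)$ be the sum of $d$ over the steps of an order $\tau$ of the types, and let $\ell^*$ be its minimum. A *jump* is a step with $d=w$.

**Proposition 4.** *Every order of length $\ell^*$ contains a jump.*

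*Proof.* Going inwards along the first leg, outwards along the second, and then outwards along the third gives $\ell^*\le3L-1+w=13w-1$.

Take an order without a jump. Some leg contains neither of its ends. For each $i=w,\dots,L-1$, the order enters and leaves the part of that leg at depth greater than $i$. Any step that does so stays within the leg, and its length is the difference of the depths. These steps have total length at least $2(L-w)$.

At least $2L$ other steps start outside this leg, and each has length at least one. The total is at least $4L-2w=14w>\ell^*$. ∎

**Likelihood selects shortest orders.** Fix a shortest order. Consider the chain that starts uniformly on vertices of its first type and moves uniformly to a vertex of the next type that agrees on the shared coordinates. This chain gives that order of every observation probability $q^{-w-\ell^*}$.

Now let $(\mathbf A,\boldsymbol\pi)$ maximize (1). Let $\tau_r$ be any most probable order of $Y_r$, and let $p_r$ be its probability. Comparison with the chain just described gives, for uniform $r$,
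$$\mathbb E\log p_r\ge-(w+\ell^*)\log q-\log N!.\tag{8}$$

Define
$$Z(r)=1+\sum_vq^w\pi_{v(r)}+\sum_{u\ne v}q^{d(u,v)}A_{u(r),v(r)}.$$
The vertex $v(r)$ is uniform on $q^w$ values, and given $u(r)$ it is uniform on $q^{d(u,v)}$ values. Each summand therefore has mean at most one, and $\mathbb EZ\le N^2+1$. Bounding each factor of $p_r$ gives
$$p_r\le Z(r)^Nq^{-w-\ell(\tau_r)}.$$
Together with (8) and Jensen's inequality, this yields
$$\mathbb E[\ell(\tau_r)-\ell^*]\le\frac{N\log(N^2+1)+\log N!}{\log q}.$$

Lengths are integers. So for large $q$, at least half of the observations receive a shortest order, which contains a jump by Proposition 4. An edge arising from a jump lies in exactly a fraction $q^{-2w}$ of the observations. The reconstruction therefore has at least $q^{2w}/2=n^2/(2N^2)$ edges.

For known endpoints, prescribe the tips of the first and third legs. Both explicit orders above respect them, and the argument applies with $\ell^*$ minimized over such orders. ∎
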